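# The greedy metric that matches ridge regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Orthogonal greedy learning (OGL) chooses atoms one at a time and projects the data onto their span. Its greedy metric can range from always taking the most correlated atom to taking one at random. We ask which level of greed lets OGL match ridge regression on every dictionary, with a number of atoms controlled by the effective dimension. Among the rules that draw an atom with probability proportional to a nondecreasing function of its correlation with the residual, we show that the square is, up to bounded factors, the only one that succeeds. Steepest descent and uniform choice above a threshold both fail, already in effective dimension four. For the quadratic metric, the number of atoms is optimal under polynomial eigenvalue decay and nearly optimal for every spectrum. We also give an adaptive termination rule. Its fixed-design oracle inequality does not involve the size of the dictionary, and it yields minimax rates with no logarithmic loss.

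## 1. Introduction

Many methods of supervised learning fit a linear combination of atoms from a dictionary. Regularization methods penalize the coefficients, while greedy methods limit the number of atoms. The theory of greedy methods is tied to one particular penalty: their error bounds involve the $\ell^1$ norm of the coefficients, as do those of the Lasso [3, 4].

Ridge regression uses a different feature of the dictionary. It does well whenever the Gram matrix has few large eigenvalues, however irregular the individual atoms are. Its estimator, however, generally contains every atom. This paper shows that an orthogonal greedy method can use the same feature, provided that its greedy metric is chosen correctly.

### 1.1. Elements of greedy learning

Xu, Lin, Zeng and Xu [1] divide a greedy learning scheme into four elements.

- **Dictionary.** We allow any finite dictionary.
- **Greedy metric.** The usual choice is steepest gradient descent (SGD), which takes the most correlated atom. The papers [1, 2] also consider the second and third best atoms, a random atom, and an atom whose cosine with the residual is at least $\delta$. Random choices weighted by the residual appear in sparse denoising [14] and in the Kaczmarz method [15].
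- **Iteration.** We use orthogonal projection. With SGD, the excess squared error after $k$ steps is $O(1/k)$ relative to an $\ell^1$ ball [3, 4]. Siegel and Xu [5] and Li and Siegel [6] improve this when the convex hull of the dictionary has small entropy.
- **Termination.** The number of steps may be chosen by complexity regularization [3] or through the threshold $\delta$ [1].

### 1.2. Motivations

In the experiments of [1], several levels of greed perform alike, purely random choice performs worse, and the greedy estimators are about as accurate as ridge regression while being much sparser. Those experiments use one family of dictionaries. They suggest the following question.

> Is there a level of greed at which OGL matches ridge regression on every dictionary?

The natural budget of atoms is the effective dimension $\mathcal N$ of the ridge problem. The methods known to approach this budget ignore the response and examine the geometry of the dictionary. Independent sampling from ridge leverage scores uses $O(\mathcal N\log\mathcal N)$ atoms [7, 8]. Determinantal sampling matches the ridge objective in expectation with $\mathcal N$ atoms on average [9, Theorem 1]. Random pivoting, which samples by distance from the current span, also has spectral guarantees [10–13]. A greedy metric sees only correlations with the residual, and we know of no comparable guarantee for one.

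### 1.3. Our contributions

- We show that drawing atoms in proportion to their *squared* correlations matches the ridge objective. The number of steps is at most of the order of a log-determinant of the Gram matrix, and also at most of order $\mathcal N\log\mathcal N/\log\log\mathcal N$. Under eigenvalue decay $j^{-2s}$, $s>1/2$, the excess squared error is $O(k^{-2s})$, whereas SGD cannot guarantee better than $1/k$.
- We show that no other monotone weighting, up to bounded factors, admits any bound in terms of $\mathcal N$. Neither do the selection rules tested in [1].
- We give a termination rule that needs no spectral information. The fixed-design risk bound for the resulting estimator is free of the usual cost of $\log n$ per selected atom, where $n$ is the size of the dictionary.

### 1.4. Organization

Section 2 fixes notation. Section 3 identifies the successful metrics, and Section 4 presents the termination rule and the learning rates. Section 5 makes comparisons. Section 6 contains the proofs, and Section 7 concludes.

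## 2. Preliminaries

### 2.1. Statistical learning theory

Given samples $(x_i,y_i)_{i=1}^m$, we write
$$\langle f,g\rangle=\frac1m\sum_{i=1}^m f(x_i)g(x_i),\qquad \|f\|^2=\langle f,f\rangle,$$
and regard $y$ as an element of this $m$-dimensional space. When the samples are drawn independently from a distribution $\rho$, we denote by $f_\rho$ the regression function and by $\|\cdot\|_\rho$ the norm of $L^2_{\rho_X}$. The excess generalization error of $f$ is then $\|f-f_\rho\|_\rho^2$. Truncation to $[-M,M]$ is denoted by $\pi_M$.

The dictionary is a list $g_1,\dots,g_n$. Atoms may be repeated, and they need not be normalized unless we say so. Let $G=(\langle g_i,g_j\rangle)$ have eigenvalues $\mu_1\ge\mu_2\ge\cdots$. The operator $Lu=\sum_i\langle u,g_i\rangle g_i$ has the same nonzero eigenvalues.

For $a\in\mathbb R^n$, put $h_a=\sum_i a_ig_i$ and let $|a|$ be the Euclidean norm. For $\lambda>0$, the ridge objective, effective dimension and log-determinant are
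$$F_\lambda=\min_a\{\|y-h_a\|^2+\lambda|a|^2\},\qquad \mathcal N(\lambda)=\sum_j\frac{\mu_j}{\mu_j+\lambda},\qquad \Gamma(\lambda)=\sum_j\log\Big(1+\frac{\mu_j}{\lambda}\Big).$$
We also set
$$\nu=\mathcal N(\lambda)+16,\qquad \Psi(\lambda)=\min\Big\{\Gamma(\lambda),\ \frac{\nu\log\nu}{\log\log\nu}\Big\}.$$
The letter $C$ denotes an absolute constant that may change from line to line.

### 2.2. Greedy learning

A run of OGL selects indices $i_1,i_2,\dots$. Let $V_k=\operatorname{span}\{g_{i_1},\dots,g_{i_k}\}$, with $V_0=\{0\}$, and let $f_k$ be the orthogonal projection of $y$ onto $V_k$. Put
$$r_k=y-f_k,\qquad R_k=\|r_k\|^2,\qquad Z_k=\sum_{i=1}^n\langle r_k,g_i\rangle^2.$$
If a run ends, its residual is kept constant from then on.

Suppose that the atoms have unit norm. Let $w:[0,1]\to[0,\infty)$ be nondecreasing, with $w(0)=0$. The **$w$-metric** draws $i_k=i$ with probability proportional to
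$$w\big(|\langle r_{k-1},g_i\rangle|/\|r_{k-1}\|\big).$$
The run ends if the residual or all the weights vanish.

The choice $w=\mathbf 1_{(0,1]}$ is uniform random selection without wasted draws. The choice $w=\mathbf 1_{[\delta,1]}$ is the selection rule of $\delta$-TOGLR in [1]. The powers $w(s)=s^p$ approach SGD as $p\to\infty$.

## 3. The quadratic greedy metric in OGL

The **quadratic metric** is defined for any dictionary by
$$\mathbb P(i_k=i\mid i_1,\dots,i_{k-1})=\frac{\langle r_{k-1},g_i\rangle^2}{Z_{k-1}}.\tag{3.1}$$
The run ends if $Z_{k-1}=0$. Each step computes the same inner products and the same kind of projection as a step of ordinary OGL.

**Theorem 3.1.** *Let $\lambda>0$ and $0<t<1$. For every dictionary and every $y$, if $k\ge C(\Psi(\lambda)+\log(2/t))$, then OGL with the quadratic metric satisfies, with probability at least $1-t$,*
$$\|y-f_k\|^2\le F_{4\lambda}.$$

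For any prescribed positive spectrum, order $\mathcal N(\lambda)$ atoms can be necessary, whatever the method. Take orthogonal atoms with squared norms $\mu_j$, and let $y=\sum_jg_j/\|g_j\|$. Any $k$ atoms leave squared error at least $n-k$, while $F_{4\lambda}=n-\mathcal N(4\lambda)$. Hence $k\ge\mathcal N(4\lambda)\ge\mathcal N(\lambda)/4$ is required. Theorem 3.1 is therefore optimal whenever $\Gamma$ and $\mathcal N$ are comparable, as they are for eigenvalues of exact polynomial order and $\lambda$ within their range.

We next ask which other metrics have even a weak form of this property. Call a selection rule **ridge-competitive** if there are a constant $c_0$ and a finite function $k(\cdot)$ such that
$$\mathbb P\big(R_{k(d)}\le c_0F_\lambda\big)\ge\tfrac12$$
for every $d$, every dictionary of unit vectors, every $y$, and every $\lambda$ with $\mathcal N(\lambda)\le d$.

**Theorem 3.2.** *The $w$-metric is ridge-competitive if and only if*
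$$0<\inf_{0<s\le1}\frac{w(s)}{s^2}\le\sup_{0<s\le1}\frac{w(s)}{s^2}<\infty.\tag{3.2}$$
*More precisely, if (3.2) fails, then for every integer $K\ge2$ there are a dictionary of unit vectors, a vector $y\neq0$ and $\lambda>0$ such that*
$$\mathcal N(\lambda)\le4,\qquad \mathbb P(R_K\ge KF_\lambda)\ge1-1/K.\tag{3.3}$$
*Such examples also exist for SGD and for the second-best and third-best rules, with ranks counted with multiplicity. For $w=\mathbf 1_{[\delta,1]}$, one example satisfies (3.3) for every $\delta\in(0,1]$.*

Thus both too much and too little greed can be harmful, and tuning the threshold to the data does not repair the failure.

Because (3.1) uses the response, it can also disregard large parts of a dictionary. For a set $I$ of indices, let $\Gamma_I$ be the log-determinant of the subdictionary $(g_i)_{i\in I}$.

**Theorem 3.3.** *Suppose that $\sum_{i\notin I}\langle u,g_i\rangle^2\le\lambda\|u\|^2$ for all $u$. With probability at least $1-2^{-k}e^{4\Gamma_I(\lambda)}$, the quadratic metric satisfies*
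$$\|y-f_k\|\le\min_a\big\{\|y-h_a\|+2\sqrt\lambda\,|a|\big\}.$$

The algorithm knows neither $I$ nor $\lambda$. The atoms outside $I$ may have arbitrarily large effective dimension.

## 4. Quadratic orthogonal greedy learning

The number of steps in Theorem 3.1 depends on the spectrum. The run itself, however, shows when it can stop. Define
$$Z_j^*=\min_{0\le l\le j}Z_l,\qquad A_k=\sum_{j=1}^k\frac{R_{j-1}-R_j}{Z_{j-1}^*}.$$

**Algorithm 1 (quadratic OGL).**

- **Step 1 (Initialization).** Given the data, the dictionary and $\lambda>0$, set $k=0$, $f_0=0$ and $A_0=0$.
- **Step 2 (Termination).** Compute the correlations with $r_k$. If $Z_k=0$ or $A_k\ge1/\lambda$, set $\tau=k$ and output $f_\tau$.
- **Step 3 (Greedy metric).** Increase $k$ by one and draw $i_k$ according to (3.1).
- **Step 4 (Projection).** Compute $f_k$, $r_k$ and $A_k$, and return to Step 2.

The selected atoms are linearly independent, so $\tau\le\min(m,n)$.

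**Theorem 4.1.** *Every run of Algorithm 1 satisfies $R_\tau\le F_{4\lambda}$. For every $k\ge1$,*
$$\mathbb P(\tau>k)\le2^{1-k}e^{\Gamma(\lambda)}.\tag{4.1}$$
*Moreover, $\tau\le C(\Psi(\lambda)+\log(2/t))$ with probability at least $1-t$.*

The same termination rule limits how much noise the selection can fit.

**Theorem 4.2.** *Fix $x_1,\dots,x_m$, and let $y_i=f(x_i)+\xi_i$, where the $\xi_i$ are independent and $\mathbb Ee^{s\xi_i}\le e^{s^2\sigma^2/2}$ for all real $s$. With probability at least $1-t$,*
$$\|f_\tau-f\|^2\le\min_a\big\{4\|h_a-f\|^2+8\lambda|a|^2\big\}+\frac{24\sigma^2}{m}\Big(\Gamma(\lambda)+\log\frac{5m}{t}\Big).\tag{4.2}$$
*The same bound with $t=1$ holds for $\mathbb E\|f_\tau-f\|^2$.*

For example, suppose that
$$\mu_j\le c\,nj^{-2s}\quad(s>1/2),\qquad f=h_a,\qquad n|a|^2\le B^2.\tag{4.3}$$
These are the usual conditions for the kernel $n^{-1}\sum_ig_i(x)g_i(x')$. Comparison with an integral gives $\Gamma(\lambda)=O((n/\lambda)^{1/(2s)})$. With $\lambda=nm^{-2s/(2s+1)}$, Algorithm 1 selects $O(m^{1/(2s+1)})$ atoms on average and has risk
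$$O\big(m^{-2s/(2s+1)}\big).$$
This is the minimax order in Gaussian noise for ellipsoids with this decay [18].

In the random-design setting of [1], we obtain the following bound, which has one logarithmic factor.

**Corollary 4.3.** *Let the samples be drawn independently from $\rho$, with $|y_i|\le M$ and $g_i\in L^2_{\rho_X}$. Let $\Gamma_\rho$ be the log-determinant formed from the Gram matrix in $L^2_{\rho_X}$. Then*
$$\mathbb E\|\pi_Mf_\tau-f_\rho\|_\rho^2\le C\min_a\big\{\|h_a-f_\rho\|_\rho^2+\lambda|a|^2\big\}+CM^2\,\frac{(1+\Gamma_\rho(\lambda))\log(2mn)}{m}.$$

## 5. Comparative Studies

### 5.1. Comparison with steepest descent

The learning rate of OGL in [3] is $m^{-1/2}$, up to logarithms. The next example shows that SGD can be held to this rate on a problem that is nearly parametric for the quadratic metric.

Let $N=\lceil\sqrt m\rceil$, and let $v,e_1,\dots,e_N$ be orthonormal. Put
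$$\varphi=\frac1N\sum_{i=1}^Ne_i,\qquad g=\frac\varphi2+\sqrt{1-\frac1{4N}}\;v,\qquad f=v-\varphi.$$
The dictionary consists of the $e_i$ and of $Nm$ copies each of $v$ and $g$. All atoms have unit norm, and $f$ has a representation with coefficient $\ell^1$ norm at most $5$.

**Proposition 5.1.** *With standard Gaussian noise and $\lambda=N$, Algorithm 1 satisfies $\mathbb E\|f_\tau-f\|^2\le C\log m/m$. For SGD, there is an absolute $c>0$ such that*
$$\mathbb P\Big(\min_k\|f_k-f\|^2\ge cm^{-1/2}\Big)\to1\qquad(m\to\infty).$$

There is a gap without noise as well. Under (4.3), Theorem 4.1 with $\lambda$ a large multiple of $nk^{-2s}$ gives $R_k=O(B^2k^{-2s})$ with probability at least $1-2e^{-k/2}$. The example above satisfies (4.3) for any fixed $s$, uniformly in $N$, once enough copies of $v$ and $g$ are included. On it, SGD takes $v$ and then only the $e_i$, so $R_k\ge(N-k)/N^2$. At $N=2k$ this is $1/(4k)$.

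### 5.2. Comparison with sampling that ignores the response

Independent leverage sampling needs order $\mathcal N\log\mathcal N$ draws for an orthonormal dictionary and small $\lambda$, by the coupon collector's problem. The bound in Theorem 3.1 is of smaller order. In the worst case, it does not improve on the expected size $\mathcal N$ of a determinantal sample.

On individual dictionaries, however, Theorem 3.3 gives an unbounded gain over leverage sampling, determinantal sampling and random pivoting. Take $N_1$ copies of a unit vector $u$, together with $N$ orthonormal atoms orthogonal to $u$, and let $y=u$. With $I$ indexing the copies and $\lambda=1$, Theorem 3.3 bounds the error by $2/\sqrt{N_1}$ after a number of steps independent of $N$. With any fixed budget, each of those three samplers misses $u$ with probability tending to one as $N\to\infty$.

## 6. Proofs

Two earlier ideas underlie Lemma 6.2. Gram–Schmidt volumes were used to analyze orthogonal greedy algorithms in [5, 6]. Summing the probabilities of selection sequences by principal minors is due to Deshpande and Vempala [10], and was developed for random pivoting in [12, 13]. Here the probabilities depend on $y$, and $A_k$ absorbs this dependence.

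### 6.1. Proofs of Theorems 3.1 and 4.1

**Lemma 6.1.** *Consider any run in which $Z_0,\dots,Z_{k-1}>0$. If $Z_k=0$ or $A_k\ge1/\lambda$, then $R_k\le F_{4\lambda}$.*

**Proof.** Fix $a$, and put $\Delta_j=R_j-\|y-h_a\|^2$. This sequence is nonincreasing. Since $r_j\perp f_j$,
$$R_j=\langle r_j,y-h_a\rangle+\langle r_j,h_a\rangle\le\sqrt{R_j}\,\|y-h_a\|+|a|\sqrt{Z_j}.\tag{6.1}$$
Hence $\Delta_j\le2|a|\sqrt{Z_j}$, and by monotonicity $\Delta_j\le2|a|\sqrt{Z_j^*}$.

There is nothing to prove if $\Delta_k\le0$. Otherwise $Z_k>0$, and therefore
$$\frac1\lambda\le A_k\le4|a|^2\sum_{j=1}^k\frac{\Delta_{j-1}-\Delta_j}{\Delta_{j-1}^2}\le4|a|^2\sum_{j=1}^k\Big(\frac1{\Delta_j}-\frac1{\Delta_{j-1}}\Big)\le\frac{4|a|^2}{\Delta_k}.$$
Thus $\Delta_k\le4\lambda|a|^2$. ∎

For a tuple $\mathbf i=(i_1,\dots,i_k)$, let $G_{\mathbf i}$ be the Gram matrix of its atoms. Let $S_k$ be the sum of the $k\times k$ principal minors of $G$, with $S_0=1$. Then
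$$\sum_{\mathbf i}\det G_{\mathbf i}=k!\,S_k,\qquad \sum_{k\ge0}S_k\lambda^{-k}=e^{\Gamma(\lambda)},\qquad \frac{k!}{k^k}\le2^{1-k}\quad(k\ge1).\tag{6.2}$$
We use the convention $0^0=1$. Write $p_j=\langle r_{j-1},g_{i_j}\rangle^2/Z_{j-1}$ for the probability of the choice made at step $j$.

**Lemma 6.2.** *If $A_k<1/\lambda$ along the sequence $\mathbf i$, then*
$$p_1\cdots p_k\le(\lambda k)^{-k}\det G_{\mathbf i}.$$

**Proof.** Let $d_j=\operatorname{dist}(g_{i_j},V_{j-1})$. Gram–Schmidt orthogonalization gives $\prod_jd_j^2=\det G_{\mathbf i}$ and $R_{j-1}-R_j=\langle r_{j-1},g_{i_j}\rangle^2/d_j^2$. Hence
$$p_j=d_j^2\,\frac{R_{j-1}-R_j}{Z_{j-1}}.\tag{6.3}$$
The fractions in (6.3) sum to at most $A_k$. The arithmetic–geometric mean inequality finishes the proof. ∎

Summing over $\mathbf i$ and using (6.2) proves (4.1). That bound deteriorates when the leading eigenvalues are very large. The next lemma does not depend on their size.

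**Lemma 6.3.** *Let $0\le q<k$, $p=k-q$ and $T_q=\sum_{j>q}\mu_j$. Then*
$$\mathbb P(\tau>k)\le k^{2q}\Big(\frac{T_q}{\lambda p}\Big)^{p/2}.$$

**Proof.** For a matrix or operator $X$ with columns $x_1,\dots,x_k$, let $\Pi_b(X)$ be the product of its $b$ largest squared singular values. The expansion in principal minors and Hadamard's inequality give
$$\Pi_b(X)\le\sum_{|J|=b}\det\operatorname{Gram}(x_j:j\in J)\le\sum_{|J|=b}\ \prod_{j\in J}\|x_j\|^2.\tag{6.4}$$
Let $Q$ be the projection onto the orthogonal complement of the $q$ leading eigenvectors of $L$, with $Q=0$ if $q\ge m$. Then $\sum_i\|Qg_i\|^2=T_q$.

*A triangular matrix.* On the event $\{\tau>k\}$, define for $1\le j,l\le k$
$$u_j=\frac{r_{j-1}-r_k}{\sqrt{Z_{j-1}}},\qquad v_l=\frac{g_{i_l}}{\sqrt{p_l}},\qquad W_{jl}=\langle u_j,v_l\rangle=\frac{\langle r_{j-1},g_{i_l}\rangle}{\sqrt{Z_{j-1}p_l}}.$$
The matrix $W$ is upper triangular with diagonal entries $\pm1$.

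Let $X$ have columns $u_j$, and let $Y$ have columns $Qv_l$. Since $W-X^*Y$ has rank at most $q$, Weyl's inequality gives $\sigma_{q+i}(W)\le\sigma_i(X^*Y)$. Horn's inequality $\Pi_p(X^*Y)\le\Pi_p(X)\Pi_p(Y)$ [19, Section 3.3] then gives
$$1=(\det W)^2\le\Pi_q(W)\,\Pi_p(X)\,\Pi_p(Y).\tag{6.5}$$

*The factor $\Pi_p(X)$.* Let $J=\{j_1<\dots<j_p\}$, and put $j_{p+1}=k+1$. The vectors $r_{j_b-1}-r_{j_{b+1}-1}$, $1\le b\le p$, are mutually orthogonal, and the vectors $r_{j_b-1}-r_k$ are their tail sums. Therefore
$$\det\operatorname{Gram}(u_j:j\in J)=\prod_{b=1}^p\frac{R_{j_b-1}-R_{j_{b+1}-1}}{Z_{j_b-1}}.$$
Since $Z_{j_b-1}\ge Z^*_{j-1}$ for $j\ge j_b$, these factors sum to at most $A_k<1/\lambda$. By (6.4),
$$\Pi_p(X)\le\binom kq(\lambda p)^{-p}.$$

*The other two factors.* Put
$$\alpha_l=\sum_{j\le l}\frac{\langle r_{j-1},g_{i_l}\rangle^2}{Z_{j-1}p_l},\qquad \beta_l=\frac{\|Qg_{i_l}\|^2}{p_l},$$
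and set both to zero if step $l$ is not executed. They are determined by the first $l$ steps. In the conditional expectation given the first $l-1$ steps, the sampling probability cancels $p_l$. Thus
$$\mathbb E(\alpha_l\mid\text{past})\le l\le k,\qquad \mathbb E(\beta_l\mid\text{past})\le T_q.$$
Let $U_1=\sum_{|J|=q}\prod_{l\in J}\alpha_l$ and $U_2=\sum_{|J|=p}\prod_{l\in J}\beta_l$. Successive conditioning gives
$$\mathbb EU_1\le\binom kqk^q,\qquad \mathbb EU_2\le\binom kqT_q^p.$$
On $\{\tau>k\}$, (6.4) shows that $\Pi_q(W)\le U_1$ and $\Pi_p(Y)\le U_2$. Taking square roots in (6.5) and applying the Cauchy–Schwarz inequality,
$$\mathbb P(\tau>k)\le\Big[\binom kq(\lambda p)^{-p}\Big]^{1/2}\mathbb E\sqrt{U_1U_2}\le\Big[\binom kq^3k^q\Big(\frac{T_q}{\lambda p}\Big)^p\Big]^{1/2}.$$
Finally, $\binom kq\le k^q$. ∎

Now let $q$ be the number of eigenvalues exceeding $\lambda$. Then $q+T_q/\lambda\le2\mathcal N(\lambda)\le2\nu$. For $k=\nu x$ with $x\ge4$, Lemma 6.3 gives
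$$\mathbb P(\tau>k)\le(\nu x)^{4\nu}(4/x)^{\nu x/4}.$$
Fix $\kappa\ge1$, and suppose that $x\ge C_\kappa\log\nu/\log\log\nu$ with $C_\kappa$ large. Then $\log x\ge\log C_\kappa+\frac12\log\log\nu$, so
$$4\log\nu+4\log x\le\frac x8\log x\le\frac x4\log\frac x4-x(1+\log\kappa).$$
Consequently,
$$\kappa^k\,\mathbb P(\tau>k)\le e^{-k}\qquad\text{for }k\ge C_\kappa\frac{\nu\log\nu}{\log\log\nu}.\tag{6.6}$$
Lemma 6.1, (4.1), and (6.6) with $\kappa=1$ prove Theorem 4.1. Theorem 3.1 follows because $R_k\le R_\tau$ for $k\ge\tau$. ∎

### 6.2. Proof of Theorem 3.2

Suppose that (3.2) holds, and let $\kappa$ be the ratio of the supremum to the infimum. Every sequence of $k$ choices has probability at most $\kappa^k$ times its probability under (3.1). By (6.6), Lemma 6.1 and $F_{4\lambda}\le4F_\lambda$, the $w$-metric is ridge-competitive.

For the converse, we hide a sparse representation behind many distracting atoms, in the spirit of the examples in [4].

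*The dictionary.* Let $0<\alpha\le(4K+4)^{-1/2}$ and $0<\beta<1$. For a large integer $N_1$, put
$$\lambda=\frac{\beta^2N_1}{8K},\qquad N=\Big\lfloor\frac{\lambda}{4K\alpha^2}\Big\rfloor.$$
Choose $N_1$ so that $N\ge2K+3$. Then
$$\frac{N_1}{N-K}\le\frac{128K^2\alpha^2}{\beta^2}.\tag{6.7}$$
Let $v,u,u',e_1,\dots,e_N$ be orthonormal. The dictionary contains $N_0$ copies of $v$, $N_1$ copies of
$$g=\beta u+\sqrt{1-\beta^2}\,v,$$
and the $N$ atoms
$$b_i=2\alpha\big(u+\sqrt K e_i\big)+\sqrt{1-4\alpha^2(K+1)}\;v.$$
The squared distances of the atoms from $\operatorname{span}\{u,v\}$ sum to $4K\alpha^2N\le\lambda$. Hence $T_2\le\lambda$, and $\mathcal N(\lambda)\le2+T_2/\lambda\le3$ for every $N_0$.

Let $y=u$ or $y=v-u$. Represent $y$ by $g$ and $v$, and spread the coefficients equally over the copies. For large $N_0$, this gives
$$F_\lambda\le\frac{\lambda}{\beta^2N_1}+O(1/N_0)\le\frac1{2K}.$$
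It therefore suffices to show that $R_K\ge1/2$ with probability at least $1-1/K$.

For $|J|\le K$, the component of $u$ orthogonal to $\operatorname{span}\{v,b_i:i\in J\}$ is
$$u_J=\frac{Ku-\sqrt K\sum_{i\in J}e_i}{K+|J|},\qquad \|u_J\|^2=\langle u_J,u\rangle=\frac K{K+|J|}\ge\frac12.$$
Its cosine with $g$ is $\beta\|u_J\|\le\beta$. Its cosine with $b_i$, $i\notin J$, is $2\alpha\|u_J\|>\alpha$.

*Case 1: $w$ is positive on $(0,1]$ and violates (3.2).* By monotonicity, $w(s)/s^2$ is bounded above and away from zero on each interval $[s_0,1]$ with $s_0>0$. We can therefore choose arbitrarily small $\alpha,\beta$ with
$$w(\alpha)/\alpha^2\ge256K^4\,w(\beta)/\beta^2.$$
Take $y=v-u$. For large $N_0$, the first atom is $v$ with probability at least $1-1/(2K)$. Until $g$ is chosen, the residual then has the form $-u_J$. By (6.7), each of the next $K-1$ steps chooses $g$ with probability at most
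$$\frac{N_1w(\beta)}{(N-K)w(\alpha)}\le\frac1{2K^2}.$$
A union bound gives (3.3).

*Case 2: $w(\beta)=0$ for some $\beta\in(0,1)$.* Omit the $b_i$ and take $y=u$. All weights vanish, so $R_K=1$.

*Case 3: the best, second-best or third-best atom.* Take $y=u$ and $\alpha=\beta=(4K+4)^{-1/2}$. Now $b_i\perp v$, so the residual after choosing $(b_i)_{i\in J}$ is $u_J$. At each of the first $K$ steps, at least three unused $b_i$ have larger correlation than $g$ and $v$. Only the $b_i$ are chosen, and $R_K\ge1/2$.

*Case 4: all thresholds at once.* Take $\beta=1/2$, $\alpha=1/(32K^2)$ and $y=v-u-u'$. Add $N_2$ copies of
$$g'=\frac\alpha2u'+\sqrt{1-\alpha^2/4}\;v.$$
Choose $N_2$ large, and then $N_0$ large. As above, $\mathcal N(\lambda)\le4$ and $F_\lambda\le1/(2K)$.

No atom has a larger absolute correlation with $y$ than $v$. Thus, uniformly in $\delta$, either the run ends immediately or it first selects $v$ with probability at least $1-1/(2K)$. After that selection, the cosine of $g'$ with the residual is always at most $\alpha/2$.

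If $\delta>\alpha/2$, then $g'$ is never chosen and $R_K\ge1$. Suppose that $\delta\le\alpha/2$. Until $g$ is chosen, the residual is $-u_J-u'$ or $-u_J$. Every unused $b_i$ has cosine at least $\alpha/\sqrt2>\delta$. By (6.7), each step chooses $g$ with probability at most $N_1/(N-K)\le1/(2K^2)$. Again (3.3) follows. ∎

### 6.3. Proof of Theorem 3.3

If $Z_j\le4\lambda R_j$ for some $j\le k$, the conclusion follows from (6.1). If $A_k\ge1/\lambda$, it follows from Lemma 6.1. Let $E$ be the remaining event.

After any history with $Z_j>4\lambda R_j$, the next index lies outside $I$ with probability at most $1/4$. Fix the set $J\subset\{1,\dots,k\}$ of steps that select from $I$, with $|J|=p$, and fix the tuple $\mathbf i\in I^p$ selected at those steps.

For $j\in J$, the distance $d_j$ is at most the distance of $g_{i_j}$ from the span of the earlier atoms of $\mathbf i$. Hence (6.3) gives, along every sequence in $E$,
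$$\prod_{j\in J}p_j\le(\lambda p)^{-p}\det G_{\mathbf i}.$$
Summing the remaining factors over the other choices, from the last step to the first, contributes at most $4^{-(k-p)}$.

Let $S_p^I$ be the sum of the $p\times p$ principal minors for the subdictionary $I$. By (6.2), $S_p^I(4/\lambda)^p\le e^{\Gamma_I(\lambda/4)}\le e^{4\Gamma_I(\lambda)}$. Therefore
$$\mathbb P(E)\le\sum_{p=0}^k\binom kp4^{-(k-p)}\frac{p!}{p^p}S_p^I\lambda^{-p}\le2^{-k}e^{4\Gamma_I(\lambda)}.\qquad∎$$

### 6.4. Proofs of Theorem 4.2 and Corollary 4.3

Let $a$ attain the minimum in (4.2); it does not depend on the noise. Let $\eta$ be the norm of the projection of $\xi$ onto $V_\tau+\operatorname{span}\{h_a\}$. Expanding $R_\tau\le\|y-h_a\|^2+4\lambda|a|^2$ gives
$$\|f_\tau-f\|^2\le\|h_a-f\|^2+4\lambda|a|^2+2\eta\big(\|f_\tau-f\|+\|h_a-f\|\big).$$
Using $2\eta x\le x^2/2+2\eta^2$ for the first term in parentheses and $2\eta x\le x^2+\eta^2$ for the second, we obtain
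$$\|f_\tau-f\|^2\le4\|h_a-f\|^2+8\lambda|a|^2+6\eta^2.\tag{6.8}$$

We bound $\eta$ by a change of measure of PAC-Bayesian type [16]. Let $P$ be a fixed orthogonal projection of rank $q$, and let $\gamma$ be an independent standard Gaussian vector in $\mathbb R^m$. Then
$$\mathbb Ee^{m\|P\xi\|^2/(4\sigma^2)}=\mathbb Ee^{\gamma^{\mathsf T}P\xi/(\sqrt2\sigma)}\le\mathbb Ee^{|P\gamma|^2/4}=2^{q/2}.\tag{6.9}$$

Put $\ell_i=\langle g_i,L^+g_i\rangle$, where $L^+$ is the pseudoinverse. Then $\sum_i\ell_i=\operatorname{rank}L\le m$. The Cauchy–Schwarz inequality gives $\langle r,g_i\rangle^2\le\ell_i\langle r,Lr\rangle$, so any step selects $i$ with probability at most $\ell_i$.

If $\tau=j+1$, then $A_j<1/\lambda$. By Lemma 6.2, the conditional probability, given $\xi$, that the complete run is $(i_1,\dots,i_j,i)$ is at most
$$(\lambda j)^{-j}\det G_{(i_1,\dots,i_j)}\;\ell_i.$$
This bound does not depend on $\xi$, so we may apply (6.9) to each sequence separately. Including the case $\tau=0$ and using (6.2),
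$$\mathbb Ee^{m\eta^2/(4\sigma^2)}\le\sqrt2+m\sum_{j\ge0}2^{(j+2)/2}\frac{j!}{j^j}S_j\lambda^{-j}\le\sqrt2+2\sqrt2\,me^{\Gamma(\lambda)}\le5me^{\Gamma(\lambda)}.$$
Markov's inequality and (6.8) prove (4.2). Jensen's inequality gives the bound in expectation. ∎

For the corollary, we use the following standard estimate [17, Theorem 11.2 and the proof of Theorem 11.3]. If $V$ is a fixed linear space of functions of dimension at most $k$, then with probability at least $1-t$ every $h\in V$ satisfies
$$\|\pi_Mh-f_\rho\|_\rho^2\le8\|\pi_Mh-f_\rho\|^2+CM^2\,\frac{(k+1)\log(2m)+\log(1/t)}m.$$
Apply it to every span of $k$ atoms, for each $k\ge0$, with failure probability $t2^{-k-1}n^{-k}$. Truncation does not increase the empirical error. Integrating the tail bound therefore gives
$$\mathbb E\|\pi_Mf_\tau-f_\rho\|_\rho^2\le8\,\mathbb E\|f_\tau-f_\rho\|^2+CM^2\,\frac{(1+\mathbb E\tau)\log(2mn)}m.$$
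Conditionally on the inputs, Theorem 4.2 applies with $\sigma=M$, by Hoeffding's lemma. Inequality (4.1) gives $\mathbb E\tau\le C(1+\mathbb E\Gamma(\lambda))$. Finally, $\mathbb E\|h_a-f_\rho\|^2=\|h_a-f_\rho\|_\rho^2$ for fixed $a$, and $\mathbb E\Gamma(\lambda)\le\Gamma_\rho(\lambda)$ by concavity of $\log\det$. ∎

### 6.5. Proof of Proposition 5.1

We have $f=(1+2\sqrt{1-1/(4N)})v-2g$. Spreading these coefficients over the copies gives $f=h_a$ with $N|a|^2\le13/m$. The two largest eigenvalues of $L$ are at most $1+2Nm$. There are at most $N$ other nonzero eigenvalues, each at most $1$. Hence $\Gamma(N)\le2\log(2+2m)+1$, and Theorem 4.2 gives the first claim.

With probability tending to one,
$$\langle y,v\rangle>\tfrac12>\max_i|\langle y,e_i\rangle|,\qquad -2/N<\langle y,\varphi\rangle<0.$$
For large $m$, SGD then selects $v$ first. Every later residual $r$ is orthogonal to $v$, so $|\langle r,g\rangle|\le\frac12\max_i|\langle r,e_i\rangle|$. Only the $e_i$ are selected from then on. Thus, for every $k$,
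$$\|f_k-f\|^2\ge\sum_{i=1}^N\min\{N^{-2},\langle\xi,e_i\rangle^2\}\ge\frac1m\sum_{i=1}^N\min\{\tfrac14,\gamma_i^2\},$$
where the $\gamma_i=\sqrt m\langle\xi,e_i\rangle$ are independent standard Gaussians. The law of large numbers finishes the proof. ∎

## 7. Concluding Remarks

The greedy metric determines which regularization method OGL can match. Steepest descent corresponds to the $\ell^1$ penalty. For ridge regression the correct metric is the squared correlation, and among monotone weightings it is unique up to bounded factors. One estimate, Lemma 6.2, controls both the number of selected atoms and the noise that their selection fits. We close with two remarks.

**Remark 7.1.** Other levels of greed correspond to other penalties. Let $1<p<\infty$ and $1/p+1/p'=1$. Sample in proportion to $|\langle r_k,g_i\rangle|^p$, and replace $Z_k$ by $(\sum_i|\langle r_k,g_i\rangle|^p)^{2/p}$. With Hölder's inequality in (6.1), the proofs of Lemmas 6.1 and 6.2 give
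$$R_\tau\le\min_a\big\{\|y-h_a\|^2+4\lambda\|a\|_{\ell^{p'}}^2\big\},\qquad \mathbb P(\tau>k)\le(\lambda k)^{-kp/2}\sum_{\mathbf i}(\det G_{\mathbf i})^{p/2}.$$
The endpoint $p=\infty$ corresponds to the volume argument of [5, 6].

**Remark 7.2.** Two questions remain open. We do not know whether $\Psi(\lambda)$ in Theorem 3.1 can be replaced by $\mathcal N(\lambda)$ for every spectrum. We also do not know whether the logarithmic factor in Corollary 4.3, which comes only from passing to the population norm, can be removed.
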